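# Transformers Can Provably Learn $k$-means++

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can execute Lloyd's algorithm for $k$-means, and trained transformers have been observed to outperform it. The existing training analysis guarantees approximate stationarity, which does not bound the quality of the clusters. We prove a guarantee that runs from random initialization to worst-case inputs. The model is one distance-based cross-attention head with no extra embedding dimensions, followed by a parameter-free sampling readout. First, we show that stochastic gradient descent on the unsupervised $k$-means loss drives its query, key and value matrices, in polynomial time, to an approximate implementation of $k$-means++. The training tasks are random mixtures and never contain more than two centers. Next, we show that the trained model generalizes to every $k$ and every set of $n$ points in the unit ball, with expected cost $O(\log k)(\mathrm{OPT}+\varepsilon n)$. Used to propose swaps, it reaches $O(\mathrm{OPT}+\varepsilon n)$ from any initial choice of $k$ points. Finally, we show that dot-product attention follows the same training dynamics but has no such guarantee.

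## 1 Transformers Can Be Trained into Approximation Algorithms

Given points $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, the $k$-means problem asks for centers attaining
$$
\mathrm{OPT}_k(X)=\min_{|\mathcal C|=k}\mathrm{cost}(X,\mathcal C),\qquad \mathrm{cost}(X,\mathcal C)=\sum_{i=1}^n\min_{c\in \mathcal C}\|x_i-c\|^2 .
$$
The problem is NP-hard. Lloyd's algorithm (Lloyd, 1982), started from random data points, has an unbounded approximation ratio. The usual remedy is $k$-means++ (Arthur and Vassilvitskii, 2007). It draws each new center with probability proportional to the squared distance to the nearest existing center, and has expected ratio $O(\log k)$.

A natural question is whether a neural network can find an algorithm of this quality from examples. Clarkson et al. (2026) wrote down transformer weights that execute Lloyd's algorithm with embedding size $d+k$. Park et al. (2026) reduced the size to $d+\lceil\log_2k\rceil$, trained these models on random mixtures, and found that they often beat Lloyd's algorithm. Their theory controls stationarity and the in-distribution generalization gap. They leave open which algorithm is learned, whether one model can serve different values of $k$, and whether the extra dimensions are needed.

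**Contributions.** We answer these questions for a model that keeps the first cross-attention of their layer and produces one center per step by sampling.

- We prove that SGD on the $k$-means loss, run on all weights with one step size from a small Gaussian initialization, learns $k$-means++ (Theorem 3.1). It uses no labels and no demonstrations of an algorithm.
- We prove worst-case approximation guarantees for the trained model, for all $n$, all $k$ and all data dimensions up to $d$ (Theorem 4.1).
- We show that the guarantee fails for dot-product attention trained in the same way, and for all deterministic models that treat the centers symmetrically (Propositions 4.1 and 4.2).

To our knowledge, this is the first proof that gradient training produces a transformer with a worst-case approximation guarantee for clustering.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a tuple of matrices, $\|\Theta\|$ is the largest spectral norm. $C_0$ is a sufficiently large absolute constant. Other constants $c,C$, including those in $O(\cdot)$ in the proofs, depend only on the objects declared fixed in Definition 3.1.

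## 2 Expressing a Seeding Algorithm with One Attention Head

**Definition 2.1 (Layer).** The parameters are $\Theta=(Q,K,V)$, with $Q,K\in\mathbb R^{r\times d}$, $r\ge d$, and $V\in\mathbb R^{d\times d}$. Given centers $c_1,\dots,c_m$ and candidate points $x_i$, the layer computes
$$
a_{ij}=\operatorname{softmax}_j\big(-\gamma\|Qx_i-Kc_j\|^2\big),\qquad z_i=x_i+V\sum_ja_{ij}c_j .
$$
It proposes $x_i$ as the next center with probability
$$
p_i=\frac{\|z_i\|^2+\varepsilon}{\sum_l(\|z_l\|^2+\varepsilon)} .
$$

Up to the scaling of the logits, $z_i$ is the residual cross-attention update of Park et al. (2026), without an index embedding. The readout is length-squared sampling with a small floor $\varepsilon$. We train with $\gamma=1$. At inference we take $\gamma=\infty$, meaning that each point attends to one center of largest logit, with ties broken arbitrarily.

**Definition 2.2 (Multi-step clustering).** Centers are chosen among the $n$ input points, and the candidates are the points whose indices are not currently chosen.

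- *Seeding* draws the first center uniformly, then applies the layer $k-1$ times and keeps every proposal.
- *Refinement* starts from any $k$ of the points. In each round it draws one proposal and makes the best swap of the proposal for a current center, if this lowers the cost.

With $Q=K=I$, $V=-I$ and $\varepsilon=0$, seeding is exactly $k$-means++, and refinement is the local search of Lattanzi and Sohler (2019). Training only comes close to such weights, so we need a version that tolerates errors.

**Theorem 2.1.** *Let $0<\varepsilon\le10^{-8}$, let $X$ consist of $n$ points in the unit ball, and let $2\le k<n$. Suppose that $G\in\mathbb R^{r\times d}$ preserves all pairwise distances in $X$ up to a factor $1\pm10^{-3}$, and that for some $\lambda>0$,*
$$
\|Q/\lambda-G\|\le\varepsilon,\qquad\|K/\lambda-G\|\le\varepsilon,\qquad\|V+I\|\le10^{-4}\sqrt\varepsilon .
$$
*Then seeding returns centers $\mathcal C$ with*
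$$
\mathbb E\,\mathrm{cost}(X,\mathcal C)\le C_0\log k\,\big(\mathrm{OPT}_k(X)+\varepsilon n\big). \tag{1}
$$
*From any start, at least $C_0k\log(1/\varepsilon)$ rounds of refinement return centers with*
$$
\mathbb E\,\mathrm{cost}(X,\mathcal C)\le C_0\big(\mathrm{OPT}_k(X)+\varepsilon n\big). \tag{2}
$$

The proof, in Appendix B, is a reduction to known results on $k$-means++. The main work is to show that training reaches these weights.

## 3 Understanding What Stochastic Gradient Descent Learns

**Definition 3.1 (Training tasks).** Fix an integer $n_0\ge2$, a number $\rho_0>0$, and a finite probability vector $\pi$ with at least three positive entries. Fix also two distributions on $\mathbb R$ with mean zero, variance one and finite moments of all orders.

For a signal level $\rho\in[\rho_0,1]$ and a probability $q\in(0,1]$, a task is drawn as follows.

1. Draw fresh cluster means $\mu_1,\mu_2,\dots\in\mathbb R^d$. Their coordinates are i.i.d. from the first distribution, divided by $\sqrt d$.
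2. Set $m=2$ with probability $q$, and $m=1$ otherwise.
3. Draw $n_0+m$ tokens $\sqrt\rho\,\mu_y+\sqrt{1-\rho}\,\xi$. Each has an independent label $y\sim\pi$ and an independent noise vector $\xi$, whose coordinates are i.i.d. from the second distribution, divided by $\sqrt d$.
4. Use the first $n_0$ tokens as candidates $X$ and the other $m$ as centers $\mathcal C$.

After centering and scaling, this covers uniformly placed means with normal, Laplace, Gumbel or lognormal noise, with equal or unequal weights. The labels are never revealed. The loss is the expected $k$-means cost after one step:
$$
\mathcal L(\Theta;X,\mathcal C)=\frac1{n_0}\sum_{i=1}^{n_0}p_i\,\mathrm{cost}\big(X,\mathcal C\cup\{x_i\}\big).
$$
It is smooth in $\Theta$, so the minimum in the cost needs no smoothing.

> **Algorithm 1** (Learning to seed, with step size $\eta$ and $N$ steps)
>
> 1. Draw the entries of $Q_0,K_0$ from $\mathcal N(0,\varepsilon^4/r)$ and those of $V_0$ from $\mathcal N(0,\varepsilon^4/d)$, all independently.
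> 2. Repeat $N$ times: draw a fresh task and set $\Theta\leftarrow\Theta-\eta\nabla_\Theta\mathcal L$.
> 3. Return the last iterate.

**Theorem 3.1.** *There are constants $\varepsilon_0,C_*,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\rho\in[\rho_0,1]$, $q\in[\varepsilon,1]$ and $r\ge d\ge\varepsilon^{-C_*}$. Run Algorithm 1 with*
$$
\eta=\varepsilon^{C_*}/d,\qquad N=\lceil d^2\varepsilon^{-C_*-8}\rceil .
$$
*Let $G=(Q_0+K_0)/(\sqrt2\,\varepsilon^2)$, which has i.i.d. $\mathcal N(0,1/r)$ entries. With probability at least $1-\varepsilon$, the output satisfies, for some $\lambda>0$,*
$$
\|Q/\lambda-G\|\le\varepsilon,\qquad\|K/\lambda-G\|\le\varepsilon,\qquad\|V+I\|\le C\big(\varepsilon+\min\{q,1-\rho\}\big).
$$

The proof is in Appendices C and D. At initialization the model almost ignores the centers, and its query and key matrices are independent. The loss penalizes proposals from clusters that already have a center. The value matrix first learns to subtract the centers, because this shortens the tokens of those clusters. It then pays to subtract the correct center, so $Q+K$ grows and $Q-K$ shrinks.

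The subtraction can overshoot while the attention is still diffuse. Sharper attention reduces the overshoot, and a smaller overshoot permits sharper attention. This feedback continues until $V$ is close to $-I$.

## 4 Establishing Generalization to Every Clustering Task

**Theorem 4.1.** *In the setting of Theorem 3.1, suppose that $\min\{q,1-\rho\}\le c\sqrt\varepsilon$ and $r\ge C_0d$. With probability at least $1-2\varepsilon$ over training, the model satisfies (1) and (2) simultaneously for every $n$, every $2\le k<n$, and every $X$ consisting of $n$ points in the unit ball of $\mathbb R^d$.*

*For square matrices, $r=d$, the same holds with probability at least $1-2\varepsilon$ for each fixed $X$ with $n\le e^{cd}$.*

*Proof.* For small enough $c$ and $\varepsilon_0$, Theorem 3.1 gives the three weight conditions of Theorem 2.1. If $r\ge C_0d$, all singular values of $G$ lie in $1\pm10^{-3}$ except with probability $2e^{-d}\le\varepsilon$. If $r=d$, the Johnson–Lindenstrauss lemma gives the distance condition for a fixed $X$. Both facts are in Vershynin (2018). ∎

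There are two ways to meet the hypothesis. If the training clusters are tight, we can take $q=1$, so that every task has two random data points as centers. At any noise level, we can take $q=\varepsilon$.

The test data need not resemble the training data, or have any cluster structure. Data of lower dimension can be padded with zeros. Data in a ball of radius $R$ can be rescaled, which turns the additive term into $\varepsilon nR^2$. Neither the $(2r+d)d$ parameters nor the training time depend on the test values of $n$ and $k$.

Lloyd's algorithm from random data points has no such guarantee. For example, take $k=3$ and $n/4$ copies of each of $-1,\ -1+\varepsilon,\ \frac12,\ 1$. With constant probability it ends at cost $n/32$, while $\mathrm{OPT}_3\le\varepsilon^2n$.

Theorem 4.1 depends on more than a low training loss. Training tokens have nearly equal norms, so the loss hardly depends on the term $\|Kc\|^2$ of the logit. That term must nevertheless be correct on general data. It becomes correct because gradient descent makes $Q$ and $K$ agree.

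**Proposition 4.1.** *Replace the logits in Definition 2.1 by $2\gamma\langle Qx_i,Kc_j\rangle$. Then Theorem 3.1 holds unchanged. However, under the hypotheses of Theorem 4.1, there is an $X$ in the unit ball with $\mathrm{OPT}_3(X)=0$ on which, with probability at least $1-2\varepsilon$ over training, seeding has expected cost at least $cn$.*

Sampling also does a job that index embeddings can do in a deterministic model: it separates centers that would otherwise coincide.

**Proposition 4.2.** *Consider any model that maps $k$ centers to $k$ centers and sends equal centers to equal centers. This includes the transformers of Park et al. (2026) without index embeddings, for all weights and any number of steps. For $2\le k\le d$, there is an $X$ in the unit ball with $\mathrm{OPT}_k(X)=0$ on which the model, started from $k$ i.i.d. data points, has expected cost at least $n/4$.*

Both propositions are proved in Appendix E.

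## 5 Discussion

Most theory for in-context clustering concerns expressivity. Besides Clarkson et al. (2026) and Park et al. (2026), He et al. (2025) and Chen et al. (2025) construct transformers that approximate EM-type algorithms for Gaussian mixtures. These works do not show that gradient descent finds the constructions. Maulen-Soto et al. (2025) analyze unsupervised training of a simplified two-head layer, whose parameters align with the centroids of one fixed mixture. In our setting the mixture changes with every task, so the weights must encode an algorithm.

Li et al. (2024) and Wu and Cao (2026) prove that attention learns nearest-neighbor prediction from labeled data. Here nearest-center search emerges as a subroutine, without labels. Nerem et al. (2025) show that graph networks minimizing a regularized supervised loss on small graphs implement Bellman–Ford on all graphs. Balcan et al. (2018) learn parameters within a hand-designed family of seeding algorithms. Sampling an input element and training on the expected cost follows Bello et al. (2016).

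Our proof uses two established ideas. One is the reduction of high-dimensional SGD to summary statistics (Saad and Solla, 1995; Ben Arous et al., 2022). The other is the alignment of matrix factors from a small initialization (Saxe et al., 2014).

**Conclusion.** One attention head, trained only to add a second or third center to a random mixture, learns $k$-means++ (Theorem 3.1). It then has an approximation guarantee for every number of clusters on every bounded input (Theorem 4.1). Appendix A lists what this does not cover.

## A Limitations

- Our model is not the four-head deterministic layer of Park et al. (2026). We do not identify the algorithm that their trained models execute.
- The readout, including its exponent 2, is fixed. Training learns the nearest-center search and the subtraction. In refinement, the swap rule is also supplied from outside the model.
- Inference uses hard attention, and the guarantees contain an additive term. When a few outliers determine the radius, as with Cauchy data, $\varepsilon$ must be small compared with $1/n$ for the bound to be informative.
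- We analyze plain SGD from a small initialization, on tasks with at most two centers. Training with more centers, or with Adam, remains open.
- The width and training time are polynomial in $1/\varepsilon$, but the exponents in our proof are far from practical.

## B Approximate Weights Give Approximation Guarantees

We use two published results. Let $Y$ be a finite set in Euclidean space. Call it $D^2$-sampling to draw a point with probability proportional to its squared distance to the current centers.

**Fact 1** (Grunau et al., 2023, improving Bhattacharya et al., 2020). Draw the first center uniformly. Draw each of the next $k-1$ with probabilities that are pointwise within a factor $[0.98,1.02]$ of $D^2$-sampling, where the perturbation may depend on the past. Then the expected cost is $O(\log k)\,\mathrm{OPT}_k(Y)$, with an absolute constant.

**Fact 2** (Lattanzi and Sohler, 2019). Suppose $k$ centers have cost greater than $500\,\mathrm{OPT}_k(Y)$. With probability at least $1/1000$, a $D^2$-sampled point admits a swap that multiplies the cost by at most $1-1/(100k)$.

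*Proof of Theorem 2.1.* Let a candidate $x$ be at distance $D$ from the centers, and let it attend to $\hat c$. For every center $c$, the numbers $\|Qx-Kc\|/\lambda$ and $\|G(x-c)\|$ differ by at most $2\varepsilon$. Comparing $\hat c$ with the nearest center gives
$$
0.999\,\|x-\hat c\|\le1.001\,D+4\varepsilon .
$$
Hence $D\le\|x-\hat c\|\le1.003D+5\varepsilon$. Since $z=(x-\hat c)+(V+I)\hat c$,
$$
\big|\|z\|-D\big|\le0.003\,D+0.001\sqrt\varepsilon\le0.004\sqrt{D^2+\varepsilon}.
$$
It follows that $\sqrt{\|z\|^2+\varepsilon}$ is within a factor $1\pm0.004$ of $\sqrt{D^2+\varepsilon}$. So the proposal probabilities are within a factor $[0.98,1.02]$ of those proportional to $D^2+\varepsilon$.

Let $Y$ consist of the points $(x_i,\sqrt{\varepsilon/2}\,e_i)\in\mathbb R^{d+n}$. Every squared distance between distinct indices increases by $\varepsilon$. Sampling an unchosen index proportionally to $D^2+\varepsilon$ is therefore exactly $D^2$-sampling in $Y$. Any $k$ indices cost $\varepsilon(n-k)$ more in $Y$ than in $X$, and $\mathrm{OPT}_k(Y)\le\mathrm{OPT}_k(X)+\varepsilon n$. Fact 1 now gives (1).

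Refinement makes the same swaps in $X$ and $Y$. The cost in $Y$ starts at most at $5n$ and never increases. While it exceeds $500(\mathrm{OPT}_k(X)+\varepsilon n)$, each round achieves the decrease in Fact 2 with conditional probability at least $0.98/1000$. At most $\lceil100k\log(5/\varepsilon)\rceil$ such decreases are needed. By a Chernoff bound, $C_0k\log(1/\varepsilon)$ rounds suffice except with probability $\varepsilon$. The exceptional event contributes at most $5\varepsilon n$ to the expectation, which proves (2). ∎

## C Reducing the Training Dynamics to Three Scalars

From now on $\varepsilon$ is sufficiently small, and
$$
T=\varepsilon^{-8},\qquad\delta=\varepsilon^{100}.
$$
One SGD step counts as time $\eta/d$, so the $N$ steps last between $T$ and $T+1$.

Let $t_a$ range over the tokens of a task. Define
$$
(M_0,\dots,M_4)=(I,\ Q^\top K,\ K^\top K,\ V,\ V^\top V),\qquad \Gamma^\ell_{ab}=t_a^\top M_\ell t_b,\qquad\tau_\ell=\operatorname{tr}(M_\ell)/d .
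$$
For a candidate $i$ and centers $j,j'$,
$$
a_{ij}=\operatorname{softmax}_j(2\Gamma^1_{ij}-\Gamma^2_{jj}),\qquad
\|z_i\|^2=\Gamma^0_{ii}+2\sum_ja_{ij}\Gamma^3_{ij}+\sum_{j,j'}a_{ij}a_{ij'}\Gamma^4_{jj'} . \tag{3}
$$
The costs are Lipschitz functions of $\Gamma^0$. Hence $\mathcal L=F(\Gamma)$, where $F$ depends on $n_0$, $m$ and $\varepsilon$ but not on $d$ or $r$.

Given $m$ and the labels, let $S_{aa}=1$, and let $S_{ab}=\rho\,\mathbf 1[y_a=y_b]$ for $a\ne b$. The conditional mean of $t_at_b^\top$ is $S_{ab}I/d$. So the conditional mean of $\Gamma$ is $\bar\Gamma=(S,\tau_1S,\dots,\tau_4S)$. Put
$$
\bar L(\tau)=\mathbb E\,F(\bar\Gamma),\qquad \bar L_\ell=\partial\bar L/\partial\tau_\ell .
$$
Since $S_{jj}=1$, the parameter $\tau_2$ cancels in the softmax, and $\bar L_2=0$. Define
$$
\Psi(\Theta)=\big(\bar L_1K,\ \ \bar L_1Q,\ \ \bar L_3I+2\bar L_4V\big).
$$

**Lemma C.1.** *There is $B=\varepsilon^{-C}\ge\varepsilon^{-3}$ such that, on the ball $\|\Theta\|\le2\varepsilon^{-3}$,*
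$$
\|d\,\mathbb E\nabla\mathcal L-\Psi(\Theta)\|\le B/\sqrt d,\qquad\mathbb E\|\nabla\mathcal L\|_F^2\le B .
$$
*Moreover, $\Psi$ is bounded by $B$ and is $B$-Lipschitz in the spectral norm on this ball.*

*Proof.* Consider the set of $\Gamma$ for which the expression for $\|z_i\|^2$ in (3) is nonnegative for every $i$ and every probability vector $(a_{ij})_j$. This set is closed and convex. It contains every realized $\Gamma$, and therefore also $\bar\Gamma$.

On this set the denominator of $p_i$ is at least $n_0\varepsilon$. The softmax has bounded first and second derivatives. So for $\ell\ge1$, the derivatives $F^\ell_{ab}=\partial F/\partial\Gamma^\ell_{ab}$ and their local Lipschitz constants are at most $C((1+|\Gamma|)/\varepsilon)^C$, where $|\Gamma|$ is the largest absolute entry.

Condition on $m$ and the labels. We use Whittle's (1960) inequalities: if $w$ has independent standardized entries with bounded moments of order $2p$, then
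$$
\|u^\top w\|_{L^p}\le C_p\|u\|,\qquad\|w^\top Aw-\operatorname{tr}A\|_{L^p}\le C_p\|A\|_F .
$$
Apply these to the vector of all coordinates of the means and the noise. For unit vectors $u$, they give
$$
\|u^\top t_a\|_{L^4}\le C/\sqrt d,\qquad\|\Gamma^\ell_{ab}-\bar\Gamma^\ell_{ab}\|_{L^p}\le C_p\|M_\ell\|/\sqrt d .
$$
Hölder's inequality then yields $\|F^\ell_{ab}(\Gamma)-F^\ell_{ab}(\bar\Gamma)\|_{L^2}\le\varepsilon^{-C}/\sqrt d$.

The gradient with respect to $M_\ell$ is $N_\ell=\sum_{a,b}F^\ell_{ab}(\Gamma)\,t_at_b^\top$. For unit vectors $u,u'$, another application of Hölder's inequality gives
$$
d\,\mathbb E\Big[\big|F^\ell_{ab}(\Gamma)-F^\ell_{ab}(\bar\Gamma)\big|\,|u^\top t_a|\,|u'^\top t_b|\Big]\le\varepsilon^{-C}/\sqrt d .
$$
Thus $d\,\mathbb EN_\ell$ is within $\varepsilon^{-C}/\sqrt d$, in spectral norm, of $\big(\sum_{a,b}F^\ell_{ab}(\bar\Gamma)S_{ab}\big)I$. Averaged over $m$ and the labels, this matrix is $\bar L_\ell I$. The first claim follows from the chain rule:
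$$
\nabla_Q\mathcal L=KN_1^\top,\qquad\nabla_K\mathcal L=QN_1+K(N_2+N_2^\top),\qquad\nabla_V\mathcal L=N_3+V(N_4+N_4^\top).
$$

The second claim follows from the same formulas, because $\|t_at_b^\top\|_F=\|t_a\|\|t_b\|$ has bounded moments. The claims about $\Psi$ follow from the bounds on $F^\ell_{ab}$ and from $|\operatorname{tr}M|/d\le\|M\|$. ∎

The three scalars that determine $\bar L$ are conveniently written as
$$
s=\tanh(\rho\tau_1),\qquad v=-\tau_3/\kappa,\qquad\nu=\tau_4/\kappa^2,\qquad\text{where }\kappa=\sqrt{1+\varepsilon}.
$$
Also put $\tilde\rho=\rho/\kappa$, $\omega_1=1$ and $\omega_2=(1+\rho)/2$.

**Lemma C.2.** *We have $\bar L=f_1(R_1)+f_2(R_2)+f_3(R_3)$, where*
$$
R_j=1-\frac{2\tilde\rho v}{1+\omega_j\nu}\quad(j=1,2),\qquad R_3=1-\frac{2\tilde\rho v(1+s)-\nu s^2}{2+\nu}.
$$
*On $[0,2]$, the derivatives satisfy $c(1-q)\le f_1'\le C$ and $cq\le f_2',f_3'\le Cq$.*

*Proof.* Call a candidate *covered* if it shares its label with a center. We evaluate the weight $(\|z_i\|^2+\varepsilon)/\kappa^2$ at $\bar\Gamma$, using (3). Attention is uniform, except for covered candidates when the two centers have different labels. Those candidates put weight $(1+s)/2$ on the matching center. This gives the following weights.

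| Case | Covered candidate | Uncovered candidate |
|---|---|---|
| 1: one center | $1-2\tilde\rho v+\omega_1\nu$ | $1+\omega_1\nu$ |
| 2: two centers, same label | $1-2\tilde\rho v+\omega_2\nu$ | $1+\omega_2\nu$ |
| 3: two centers, different labels | $1-\tilde\rho v(1+s)+\nu(1+s^2)/2$ | $1+\nu/2$ |

In case $j$, the ratio of the covered weight to the uncovered weight is $R_j>0$.

At $\Gamma^0=S$, squared distances between distinct tokens are $2(1-\rho)$ within a cluster and $2$ across clusters. Adding a covered candidate lowers the cost by exactly $2(1-\rho)$. Adding an uncovered candidate lowers it by at least $2$.

Suppose there are $n_c$ covered and $n_u$ uncovered candidates. If $n_cn_u=0$, the loss does not depend on $\Theta$. Otherwise it equals a constant minus
$$
\frac{b}{n_0}\cdot\frac{n_u}{n_u+n_cR_j},
$$
where $b\in[2\rho,2n_0]$ is the difference of the two average gains and depends only on the labels. So the derivative of the loss in $R_j\in[0,2]$ lies in $[c,C]$.

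Since $n_0\ge2$ and $\pi$ has at least three positive entries, each case occurs together with $n_cn_u>0$ with probability at least $c$, given the relevant value of $m$. Averaging proves the lemma. ∎

**Lemma C.3.** *Let $C_*$ be large enough. Group the steps into blocks of duration $h$, where $h$ is a multiple of $\eta/d$ in $[\delta/(40B^2),\delta/(20B^2)]$. Let $\Theta_t$ be the iterate at the start of block $t$. With probability at least $1-\varepsilon/2$, the following holds whenever $\|\Theta_0\|,\dots,\|\Theta_t\|\le\varepsilon^{-3}$. All iterates in block $t$ are within $\delta$ of $\Theta_t$, and if the block is complete then*
$$
\|\Theta_{t+1}-\Theta_t+h\Psi(\Theta_t)\|\le h\delta/2 .
$$

*Proof.* For large $C_*$, we have $B/\sqrt d\le\delta/10$. Consider the martingale $\eta\sum(\nabla\mathcal L-\mathbb E\nabla\mathcal L)$, stopped when the iterate leaves the ball of radius $2\varepsilon^{-3}$. Its expected squared Frobenius norm is at most $N\eta^2B\le2TB\varepsilon^{C_*}$. For large $C_*$, Doob's inequality shows that its norm never exceeds $h\delta/10$, with probability at least $1-\varepsilon/2$.

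On this event, the iterate moves by at most $h(B+\delta/10)+h\delta/5\le2hB\le\delta$ during any of the blocks considered. In particular the martingale is not stopped there, and $\Psi$ changes by at most $2hB^2\le\delta/10$ within the block. The bias, the change in $\Psi$ and the noise contribute a total error of at most $h(\delta/10+\delta/10+\delta/5)$. ∎

## D Convergence to $k$-means++

Write
$$
U=\tfrac12(Q+K),\qquad W=\tfrac12(Q-K),\qquad V^\perp=V-\tau_3I .
$$
Then $\tau_1=(\|U\|_F^2-\|W\|_F^2)/d$ and $\nu=v^2+\|V^\perp\|_F^2/(d\kappa^2)$.

Since $d\ge\varepsilon^{-C_*}$, Gaussian concentration gives, with probability at least $1-\varepsilon/2$,
$$
\|Q_0\|,\|K_0\|,\|V_0\|\le3\varepsilon^2,\qquad|v_0|\le\delta,\qquad
\frac{\|U_0\|_F^2}d,\ \frac{\|W_0\|_F^2}d\in\frac{\varepsilon^4}2\pm\delta .
$$
We work on this event and on the event of Lemma C.3. The rest of the argument is deterministic.

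Put $g=-\bar L_1$, $J=-\partial\bar L/\partial v$ and $H=\partial\bar L/\partial\nu$. Differentiating Lemma C.2 gives
$$
\begin{aligned}
g&=f_3'\,\frac{2\rho(1-s^2)(\tilde\rho v-\nu s)}{2+\nu},\\
J&=\sum_{j=1}^2f_j'\,\frac{2\tilde\rho}{1+\omega_j\nu}+f_3'\,\frac{2\tilde\rho(1+s)}{2+\nu},\\
H&=\sum_{j=1}^2f_j'\,\frac{2\tilde\rho\,\omega_jv}{(1+\omega_j\nu)^2}+f_3'\,\frac{2\tilde\rho v(1+s)+2s^2}{(2+\nu)^2}.
\end{aligned} \tag{4}
$$
Under the vector field $-\Psi$, the velocities of $U$, $W$, $V^\perp$ and $v$ are, respectively,
$$
gU,\qquad-gW,\qquad-2HV^\perp/\kappa^2,\qquad(J-2Hv)/\kappa^2. \tag{5}
$$
Define
$$
\Lambda_t=h\sum_{t'<t}g_{t'},\qquad\sigma(\Lambda)=\tanh(\rho\varepsilon^4\sinh2\Lambda),\qquad\psi(v,s)=\tilde\rho(2-v^2)-\frac{2vs^2}{1+s}.
$$
The function $\sigma$ is increasing. It is also $C$-Lipschitz, since $\sigma'\le2(1+|y|)\operatorname{sech}^2y$ for $y=\rho\varepsilon^4\sinh2\Lambda$. The function $\psi$ is nonincreasing in both variables on $[0,2]\times[0,1]$, and is $C$-Lipschitz there.

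We repeatedly use the following observation and its mirror image.

**Lemma D.1.** *Suppose $|y_{t+1}-y_t|\le\zeta$ for all $t$, and $y_{t+1}\ge y_t+h\mu$ whenever $y_t\le b$, where $\mu>0$. Then $y_t\ge\min\{y_0,b-\zeta\}$ for all $t$, and $y_t\ge b-\zeta$ whenever $ht\ge(b-y_0)/\mu$.*

*Proof.* The sequence rises at the stated rate until it exceeds $b$. It can later drop below $b$ by at most one step, after which it rises again. ∎

**Lemma D.2.** *At the start of every block,*

1. $-\delta\le v\le2$ *and* $\|V^\perp\|\le5\varepsilon^2$;
2. $-\varepsilon^{50}\le\Lambda\le4\log(1/\varepsilon)$;
3. $\|U-e^\Lambda U_0\|\le\varepsilon^{80}$ *and* $\|W-e^{-\Lambda}W_0\|\le\varepsilon^{80}$.

*Moreover $|s-\sigma(\Lambda)|\le\varepsilon^{70}$. Over each complete block, with $s_+=\max\{s,0\}$,*
$$
\frac{v_{t+1}-v_t}h=A_1(1-v^2)+A_2(1-\omega_2v^2)+A_3\,\psi(v,s_+)+O(\varepsilon^4), \tag{6}
$$
$$
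\frac{\Lambda_{t+1}-\Lambda_t}h=A_4(1-s^2)\big[v(\tilde\rho-vs)+O(\varepsilon^4)\big]. \tag{7}
$$
*The coefficients depend on $t$ and satisfy $c(1-q)\le A_1\le C$ and $cq\le A_2,A_3,A_4\le Cq$.*

*Proof.* Items 1–3 hold initially. Suppose they hold through block $t$. Together with the initialization bounds, they imply that at these blocks
$$
\|\Theta\|\le\varepsilon^{-3},\qquad0\le\nu-v^2\le25\varepsilon^4,\qquad|\tau_1-\varepsilon^4\sinh2\Lambda|\le\varepsilon^{70}.
$$
In particular $|s-\sigma(\Lambda)|\le\varepsilon^{70}$ and $s\ge-\varepsilon^{50}$. Also $R_j\in[0,2]$, so the bounds of Lemma C.2 apply, and $|g|,|J|,|H|\le C$.

Equation (7) follows from (4). For (6), replace $\nu$ by $v^2$ in the rational factors of (4). This changes them by $O(\varepsilon^4)$ and gives
$$
J-2Hv=\sum_{j=1}^2f_j'\,\frac{2\tilde\rho(1-\omega_jv^2)}{(1+\omega_jv^2)^2}+f_3'\,\frac{2(1+s)\psi(v,s)}{(2+v^2)^2}+O(\varepsilon^4).
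$$
Now apply (5) and Lemma C.3. Replacing $s$ by $s_+$ costs $O(\varepsilon^{50})$. Both $v$ and $\Lambda$ move by at most $Ch$ per block. It remains to verify items 1–3 at block $t+1$.

*Item 1.* If $-\delta\le v\le\tilde\rho-\varepsilon$, the first two terms of (6) are nonnegative, and $\psi(v,s_+)\ge\tilde\rho-\max\{v,0\}\ge\varepsilon$. Since $q\ge\varepsilon$,
$$
v_{t+1}-v_t\ge c\varepsilon^2h\qquad\text{whenever }v_t\le\tilde\rho-\varepsilon. \tag{8}
$$
If $v\ge3/2$, the first two terms are nonpositive and $\psi\le-\tilde\rho/4$, so $v$ decreases at rate at least $c\varepsilon$. Lemma D.1 keeps $v$ in $[-\delta,2]$.

By (4), $H\ge-C\delta$. Each block therefore multiplies $\|V^\perp\|$ by at most $1+Ch\delta$ and adds at most $h\delta$. Starting from at most $4\varepsilon^2$, it stays below $5\varepsilon^2$ for time $T+1$.

*Item 2.* If $\Lambda\le-\varepsilon^{60}$, then $\tau_1<0$, so $s<0$ and $g\ge-C\delta$. Hence $\Lambda\ge-\varepsilon^{60}-Ch-C\delta T$ throughout.

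If $\Lambda\ge3\log(1/\varepsilon)$, then $\tau_1\ge\varepsilon^{-2}/3$ and $|g|\le Ce^{-2\rho\tau_1}\le\delta$. Hence $\Lambda\le3\log(1/\varepsilon)+Ch+2\delta T$ throughout.

*Item 3.* By (5) and Lemma C.3, $U_{t+1}$ is within $h\delta$ of $e^{hg_t}U_t$, and $W_{t+1}$ is within $h\delta$ of $e^{-hg_t}W_t$. Here replacing $1\pm hg$ by $e^{\pm hg}$ costs at most $Ch^2\varepsilon^{-3}\le h\delta/2$. By item 2, each error is later amplified by at most $2\varepsilon^{-4}$. The total is at most $4T\delta\varepsilon^{-4}\le\varepsilon^{80}$. ∎

*Proof of Theorem 3.1.* Each bound established below persists until the end of training.

**Step 1: the value matrix learns to subtract.** By (8) and Lemma D.1, after time $C\varepsilon^{-2}$ we have
$$
v\ge\tilde\rho-2\varepsilon\ge\rho_0/2 .
$$

**Step 2: attention removes the overshoot.** Let $u\in[2-\tilde\rho+\varepsilon,\,2]$, and suppose that $v\le u$ from some time after Step 1 onward. We claim that after a further time $C\varepsilon^{-5}\log(1/\varepsilon)$,
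$$
s\ge\tilde\rho/u-3\varepsilon^2\qquad\text{and}\qquad v\le u-\varepsilon^2. \tag{9}
$$

Define $\Lambda^*$ by $\sigma(\Lambda^*)=\tilde\rho/u-2\varepsilon^2$. Then $\Lambda^*\le C\log(1/\varepsilon)$. If $\Lambda\le\Lambda^*$, then $s\le\tilde\rho/u-\varepsilon^2$. In that case $1-s^2\ge\varepsilon^2$ and $\tilde\rho-vs\ge\varepsilon^2$, so the rate in (7) is at least $c\varepsilon^5$. Lemma D.1 gives $\Lambda\ge\Lambda^*-Ch$ within the stated time. This implies the first part of (9).

For the second part, note that $u\ge1+\varepsilon$ and $u+\tilde\rho\ge2+\varepsilon$. Therefore
$$
\psi(u,\tilde\rho/u)=\frac{\tilde\rho u}{u+\tilde\rho}\big(2-u(u+\tilde\rho)\big)\le-\tfrac32\tilde\rho\varepsilon .
$$
Suppose the first part of (9) holds and $v\ge u-2\varepsilon^2$. The monotonicity and Lipschitz continuity of $\psi$ give $\psi(v,s)\le-\tilde\rho\varepsilon$. Also $v^2\ge v\ge2-\rho$, so
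$$
v^2\ge\omega_2v^2\ge(1+\rho)(2-\rho)/2\ge1 .
$$
The rate in (6) is thus at most $-c\varepsilon^2$. Lemma D.1 gives the second part of (9) after a further time $C$.

Apply the claim with $u=2,\ 2-\varepsilon^2,\ 2-2\varepsilon^2,\dots$ for as long as $u\ge2-\tilde\rho+\varepsilon$. There are at most $\varepsilon^{-2}$ stages, and they take total time $C\varepsilon^{-7}\log(1/\varepsilon)\le T/2$. Afterwards $v\le2-\tilde\rho+\varepsilon$. With Step 1, this gives
$$
|v-1|\le(1-\rho)+3\varepsilon,\qquad s\ge c .
$$

**Step 3: one-center tasks remove the effect of noise.** Suppose $q\le1/2$. The rate in (6) is $A_1(1-v^2)+O(q)$, with $A_1\ge c$. Whenever $|v-1|\ge Cq$, it points toward $1$ and has size at least $q$. Lemma D.1 gives $|v-1|\le Cq$, with a larger constant, after time $2/q\le2/\varepsilon$. For $q>1/2$ this bound is immediate.

**Step 4: returning to the matrices.** Since $V=-\kappa vI+V^\perp$, Steps 2 and 3 give
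$$
\|V+I\|\le C\big(\varepsilon+\min\{q,1-\rho\}\big).
$$
The bound $s\ge c$ implies $\varepsilon^4e^{2\Lambda}\ge c$. Set $\lambda=\varepsilon^2e^\Lambda/\sqrt2$, so that $\lambda\ge c$ and $e^\Lambda U_0=\lambda G$. Since $Q=U+W$ and $K=U-W$, item 3 of Lemma D.2 gives
$$
\|Q/\lambda-G\|,\ \|K/\lambda-G\|\ \le\ \frac{e^{-\Lambda}\|W_0\|+2\varepsilon^{80}}\lambda\ \le\ C\varepsilon^4 .
$$
The last, possibly incomplete, block changes the weights by at most $\delta$. The two exceptional events have total probability at most $\varepsilon$. ∎

## E Models That Do Not Generalize

*Proof of Proposition 4.1.* The new logits only remove $\Gamma^2$ from (3). The functions $\bar L$ and $\Psi$ are unchanged, so Appendices C and D apply as written.

Fix a unit vector $e$. Let $X$ contain $n/3\ge2$ copies of each of $e$, $e/2$ and $-e$. With probability at least $1-2\varepsilon$, the conclusion of Theorem 3.1 holds and $\|Ge\|\in[0.9,1.1]$. In that case $\langle Qe,Ke\rangle>0$.

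Whenever $e$ is a center, the copies of $e/2$ then attend to $e$, even if $e/2$ is also a center. Their sampling weights are at least $1/5$, while all weights are at most $5$.

The first center is a copy of $e$ with probability $1/3$. At each of the next two draws, at least $n/6$ copies of $e/2$ remain, so one is chosen with probability at least $1/150$. If all three events occur, the copies of $-e$ contribute cost $3n/4$. ∎

*Proof of Proposition 4.2.* Without index embeddings, equal center tokens issue equal queries and receive equal updates. So those transformers have the stated property.

Let $X$ contain $n/k$ copies of each of $k$ orthonormal vectors. If the initial centers take $k'$ distinct values, the final centers take at most $k'$ values. Serving $j$ orthonormal vectors with one center costs at least $j-1$. The final cost is therefore at least $(n/k)(k-k')$. Its expectation is at least $n(1-1/k)^k\ge n/4$. ∎
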